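# A Short Convergence Proof for the Split-Douglas-Rachford Algorithm under the Improved Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Cai and Chen proved that the split-Douglas-Rachford (SDR) algorithm converges weakly for every solvable primal-dual inclusion with maximal monotone operators in real Hilbert spaces, provided that its preconditioners satisfy $\|\Sigma^{1/2}LY^{1/2}\|^2<4/3$. We give a simpler proof of this theorem, with the same hypotheses and conclusions. It follows the classical proximal point argument, although the quadratic form in that argument may now be indefinite. Positive definiteness is replaced by a single inequality, obtained from the nonexpansiveness of one resolvent by completing one square.

**AMS subject classifications:** 47H05, 47J25, 90C25

**Key words:** Primal-dual monotone inclusion problem, split-Douglas-Rachford algorithm, proximal point algorithm, indefinite metric, weak convergence.

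## 1. Introduction

Throughout, $A:\mathcal H\to2^{\mathcal H}$ and $B:\mathcal G\to2^{\mathcal G}$ are maximal monotone operators on real Hilbert spaces, and $L:\mathcal H\to\mathcal G$ is continuous and linear. We study the problem

$$
\text{find}\quad (u,x)\in\mathcal G\times\mathcal H\quad\text{such that}\quad 0\in Ax+L^*u,\quad 0\in B^{-1}u-Lx, \tag{1.1}
$$

whose solution set $\mathbf Z$ is assumed to be nonempty. When $A=\partial f$ and $B=\partial h$ for proper lower semicontinuous convex functions $f$ and $h$, it is the primal-dual optimality system for minimizing $f(x)+h(Lx)$.

In that case, the primal-dual hybrid gradient method (PDHG) of Chambolle and Pock [5] converges if its stepsizes satisfy $\tau\sigma\|L\|^2<1$. He and Yuan [9] recognized it as a proximal point algorithm in a suitable metric. Pock and Chambolle [16] replaced the stepsizes by preconditioners $Y$ and $\Sigma$, and Vũ [17] treated monotone operators. Briceño-Arias and Roldán [4] introduced SDR for (1.1) and proved its weak convergence when $\|\Sigma^{1/2}LY^{1/2}\|\le1$.

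Following work of He, Ma and Yuan [8] on the linearized alternating direction method of multipliers (ADMM), the bound for PDHG was raised to $4/3$. This was done in [7] for linear $h^*$, in [11, 13, 14] for convex problems in finite dimensions, and in [1] for convex problems in Hilbert spaces. For the general problem (1.1), Wang, Cai and Chen [18, Theorem 3.1] proved that SDR converges weakly under the sharp condition

$$
\big\|\Sigma^{\frac12}LY^{\frac12}\big\|^2<\frac43. \tag{1.2}
$$

**Motivation and our contribution.** When the norm in (1.2) exceeds $1$, the proximal point metric of [9] is indefinite. The proof in [18] therefore measures distances in another, positive definite metric, and this leaves a cross term to estimate. Half of that term is absorbed into a square, and the other half is bounded by monotonicity at consecutive iterates. This produces a second cross term, weighted by the indefinite operator $K=Y^{-1}-L^*\Sigma L$. It is handled by writing $K$ as a difference of two monotone operators and applying the Cauchy-Schwarz and Young inequalities to each.

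We keep the indefinite metric. Lemma 3.2 shows that, on the difference of any two orbits of the algorithm, it is positive definite up to a telescoping term. The classical proof needs positive definiteness three times: for two consecutive iterates, for an iterate and a solution, and for two solutions. Each is a pair of orbits, so the one lemma serves all three purposes. The operator $K$, its splitting and the cross-term estimates disappear. Table 1 compares the arguments. The works [1, 13, 14] also cover variants that are not considered here.

Table 1: Ways of reaching the constant $4/3$.

| Proof | $A$, $B$ | Spaces | Main device |
|---|---|---|---|
| Li and Yan [13]; see also [6, Section 5.3] | subdifferentials | finite-dimensional | cross-term estimates and an operator splitting with an auxiliary parameter |
| Ma et al. [14] | subdifferentials | finite-dimensional | spectral splitting of $K$ and a cited theorem on indefinite proximal ADMM |
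| Banert et al. [1] | subdifferentials | Hilbert | function values, four weighted inequalities and three completed squares |
| Wang et al. [18] | maximal monotone | Hilbert | two cross-term estimates and a splitting of $K$ |
| **This paper** | **maximal monotone** | **Hilbert** | **nonexpansiveness and one completed square** |

Several ingredients are borrowed. Lemma 3.1 is the standard proximal point inequality [9, 16, 17]. Indefinite proximal point methods were studied in [10], where the gain for PDHG comes from strong convexity. Adding a squared increment to a Lyapunov function is a familiar device [1, 8, 13, 18], and the last two steps of our proof are the usual arguments of Minty and Opial [2, 15]. A short averagedness argument is available for equality-constrained problems [12, Proposition 4.2], but it relies on the dual update being affine. The new part, to our knowledge, is Lemma 3.2 and its threefold use.

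Section 2 lists the two textbook facts that we need. Section 3 contains the proof and relates it to the known extremal example. Section 4 concludes.

## 2. Notations and preliminaries

We write $\rightharpoonup$ for weak convergence and $J_C=(Id+C)^{-1}$ for the resolvent of $C$, so that $p=J_Cz$ means $z-p\in Cp$. For a self-adjoint continuous linear operator $Q$, we put $\langle a,b\rangle_Q=\langle Qa,b\rangle$ and $\|a\|_Q^2=\langle Qa,a\rangle$. The latter may be negative.

We use the following facts.

**(F1)** The resolvent of a maximal monotone operator is everywhere defined, single-valued and nonexpansive [2, Theorem 21.1 and Chapter 23].

**(F2)** A bounded sequence in a Hilbert space has a weak sequential cluster point, and it converges weakly if it has only one [2, Chapter 2].

For $w=(v,x)$ in the Hilbert direct sum $\mathcal G\oplus\mathcal H$, define

$$
\mathbf Mw=B^{-1}v\times Ax,\qquad \mathbf Sw=(-Lx,\,L^*v),\qquad Qw=(v-Lx,\;x-L^*v).
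$$

The first two operators give the monotone-plus-skew form of (1.1) from [3]. The operator $\mathbf M$ is monotone, with everywhere defined resolvent $J_{\mathbf M}w=(J_{B^{-1}}v,J_Ax)$, and $\langle\mathbf Sw,w\rangle=0$. Hence $\mathbf M+\mathbf S$ is monotone, and its set of zeros is $\mathbf Z$. The operator $Q$ is self-adjoint, and

$$
\|w\|_Q^2=\|v\|^2-2\langle x,L^*v\rangle+\|x\|^2. \tag{2.1}
$$

## 3. Algorithm and convergence analysis

**Algorithm 3.1** (SDR [4, 18]). Fix self-adjoint, strongly monotone, continuous linear operators $\Sigma$ on $\mathcal G$ and $Y$ on $\mathcal H$. Starting from $(u_0,x_0)\in\mathcal G\times\mathcal H$, compute for $k\ge0$

$$
\tilde u_k=J_{\Sigma B^{-1}}(u_k+\Sigma Lx_k), \tag{3.1}
$$

$$
x_{k+1}=J_{YA}(x_k-YL^*\tilde u_k), \tag{3.2}
$$

$$
u_{k+1}=\tilde u_k+\Sigma L(x_{k+1}-x_k). \tag{3.3}
$$

**Remark 3.1** (Normalization). A standard change of inner products removes the preconditioners. Equip $\mathcal G$ with $\langle\cdot,\cdot\rangle_{\Sigma^{-1}}$ and $\mathcal H$ with $\langle\cdot,\cdot\rangle_{Y^{-1}}$. The new norms are equivalent to the old ones, so weak convergence and square summability are unaffected.

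In the new spaces, $YA$ and $\Sigma B^{-1}$ are maximal monotone, and the adjoint of $\Sigma L$ is $YL^*$. Thus (3.1)–(3.3) is SDR with identity preconditioners for the data $(YA,\Sigma B^{-1},\Sigma L)$ in place of $(A,B^{-1},L)$. These data have the same solution set $\mathbf Z$. Finally, $V=Y^{-1}-\frac34L^*\Sigma L$ satisfies

$$
\|x\|_V^2=\|x\|_{Y^{-1}}^2-\tfrac34\|\Sigma Lx\|_{\Sigma^{-1}}^2 .
$$

Hence $V$ is strongly monotone exactly when the new operator norm of $\Sigma L$ is less than $\sqrt{4/3}$, which is condition (1.2).

### 3.1. Convergence of SDR under the improved condition (1.2)

We work with the sequence $w_k=(\tilde u_k,x_k)$. The first lemma is classical and does not require $Q$ to be positive.

**Lemma 3.1.** *Let $\Sigma=Id$ and $Y=Id$. For all $k\ge0$ and $w^*\in\mathbf Z$,*

$$
Q(w_k-w_{k+1})\in(\mathbf M+\mathbf S)w_{k+1}, \tag{3.4}
$$

$$
\|w_k-w^*\|_Q^2-\|w_{k+1}-w^*\|_Q^2\ge\|w_{k+1}-w_k\|_Q^2. \tag{3.5}
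$$

*Proof.* By (3.1) and (3.3), $\tilde u_{k+1}=J_{B^{-1}}\big(\tilde u_k+L(2x_{k+1}-x_k)\big)$. This equation and (3.2) say that

$$
\begin{aligned}
(\tilde u_k-\tilde u_{k+1})-L(x_k-x_{k+1})&\in B^{-1}\tilde u_{k+1}-Lx_{k+1},\\
(x_k-x_{k+1})-L^*(\tilde u_k-\tilde u_{k+1})&\in Ax_{k+1}+L^*\tilde u_{k+1},
\end{aligned}
$$

which is (3.4). Since $0\in(\mathbf M+\mathbf S)w^*$, monotonicity gives $\langle w_k-w_{k+1},\,w_{k+1}-w^*\rangle_Q\ge0$. Expanding $\|(w_k-w_{k+1})+(w_{k+1}-w^*)\|_Q^2$ yields (3.5). $\square$

The second lemma is our substitute for positive definiteness.

**Lemma 3.2.** *Suppose that $\delta:=1-\frac34\|L\|^2>0$. For any $w=(v,x)$ and $w'=(v',x')$ in $\mathcal G\oplus\mathcal H$, put $p=J_A(x-L^*v)$ and $p'=J_A(x'-L^*v')$. Then*

$$
\delta\|w-w'\|^2\le2\|w-w'\|_Q^2+\|x-x'\|^2-\|p-p'\|^2. \tag{3.6}
$$

*Proof.* Let $a=x-x'$ and $b=v-v'$. By (F1), $\|p-p'\|\le\|a-L^*b\|$. So the right-hand side of (3.6) is at least

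$$
2\|(b,a)\|_Q^2+\|a\|^2-\|a-L^*b\|^2
=2\big\|a-\tfrac12L^*b\big\|^2+2\big(\|b\|^2-\tfrac34\|L^*b\|^2\big), \tag{3.7}
$$

where the equality follows by expanding with (2.1). As $\delta\le1$, this is at least $\delta\big(2\|a-\frac12L^*b\|^2+2\|b\|^2\big)$. It remains to note that

$$
\|a\|^2\le2\big\|a-\tfrac12L^*b\big\|^2+\tfrac12\|L^*b\|^2\le2\big\|a-\tfrac12L^*b\big\|^2+\|b\|^2. \qquad\square
$$

We can now prove the theorem of Wang, Cai and Chen.

**Theorem 3.1** ([18, Theorem 3.1]). *In the setting of (1.1), with $\mathbf Z\neq\varnothing$, let $\{(u_k,x_k)\}$ be generated by Algorithm 3.1 from any starting point. If $V=Y^{-1}-\frac34L^*\Sigma L$ is strongly monotone, then:*

*(i) $\displaystyle\sum_{k\ge0}\|x_{k+1}-x_k\|_V^2<\infty$ and $\displaystyle\sum_{k\ge0}\big\|u_k-u_{k+1}+\tfrac12\Sigma L(x_{k+1}-x_k)\big\|_{\Sigma^{-1}}^2<\infty$;*

*(ii) $u_k\rightharpoonup u$ and $x_k\rightharpoonup x$ for some $(u,x)\in\mathbf Z$.*

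*Proof.* By Remark 3.1, we may assume that $\Sigma=Id$, $Y=Id$ and $\delta=1-\frac34\|L\|^2\in(0,1]$. In Lemma 3.2, the choice $w=w_k$ gives $p=x_{k+1}$, and the choice $w=w^*=(u^*,x^*)\in\mathbf Z$ gives $p=x^*$. For $w^*\in\mathbf Z$, set

$$
\Phi_k(w^*)=2\|w_k-w^*\|_Q^2+\|x_{k+1}-x_k\|^2 .
$$

*Step 1: descent.* Use (3.5), and then (3.6) for the pair $w_{k+1},w_k$:

$$
\begin{aligned}
\Phi_k(w^*)-\Phi_{k+1}(w^*)
&\ge2\|w_{k+1}-w_k\|_Q^2+\|x_{k+1}-x_k\|^2-\|x_{k+2}-x_{k+1}\|^2\\
&\ge\delta\|w_{k+1}-w_k\|^2.
\end{aligned} \tag{3.8}
$$

*Step 2: boundedness and summability.* Put $c=\Phi_0(w^*)$ and $t_k=\|x_k-x^*\|^2$. By (3.8), $2\|w_k-w^*\|_Q^2\le c$. Hence (3.6) for the pair $w_k,w^*$ gives

$$
\delta t_k\le\delta\|w_k-w^*\|^2\le c+t_k-t_{k+1}. \tag{3.9}
$$

Thus $t_{k+1}\le(1-\delta)t_k+c$, and $t_k\le\max\{t_0,c/\delta\}$ by induction. By (3.9) again, $\{w_k\}$ is bounded. The nonincreasing sequence $\{\Phi_k(w^*)\}$ is therefore bounded and converges. Summing (3.8), we obtain

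$$
\sum_{k\ge0}\|w_{k+1}-w_k\|^2<\infty. \tag{3.10}
$$

So the increments of $\{x_k\}$ and $\{\tilde u_k\}$ are square summable, and by (3.3) so are those of $\{u_k\}$. This proves (i).

*Step 3: weak cluster points are solutions.* Suppose that $w_{k_j+1}\rightharpoonup\bar w$. Put $z=J_{\mathbf M}(\bar w-\mathbf S\bar w)$ and $e=\bar w-z$, so that $e-\mathbf Se\in(\mathbf M+\mathbf S)z$. By (3.4) and monotonicity,

$$
\langle e-\mathbf Se,\;w_{k+1}-z\rangle\le\langle Q(w_k-w_{k+1}),\;w_{k+1}-z\rangle .
$$

Along $k=k_j$, the left-hand side tends to $\langle e-\mathbf Se,e\rangle=\|e\|^2$. The right-hand side tends to $0$ by (3.10) and boundedness. Hence $e=0$, and $\bar w=z\in\mathbf Z$.

*Step 4: there is only one weak cluster point.* Let $\bar w$ and $\hat w$ be weak sequential cluster points of $\{w_k\}$. Both lie in $\mathbf Z$, so by Step 2 the sequence

$$
\Phi_k(\bar w)-\Phi_k(\hat w)=4\langle w_k,\hat w-\bar w\rangle_Q+2\|\bar w\|_Q^2-2\|\hat w\|_Q^2
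$$

converges. Equating its limits along the two subsequences gives $\|\hat w-\bar w\|_Q^2=0$. In (3.6) for the pair $\hat w,\bar w$, the last two terms cancel because both points are solutions. Hence $\hat w=\bar w$.

By (F2), $(\tilde u_k,x_k)$ converges weakly to a point $(u,x)\in\mathbf Z$. Since $u_{k+1}-\tilde u_k=L(x_{k+1}-x_k)\to0$, we also have $u_k\rightharpoonup u$. This proves (ii). $\square$

### 3.2. An example of the tightness of condition (1.2)

Identity (3.7) also indicates how convergence fails at the threshold. In one dimension with $L^2=4/3$, its right-hand side vanishes exactly on the line $a=\frac12Lb$. Starting on this line recovers the known bilinear counterexample [1, 13, 14].

**Example 3.1.** Let $\mathcal G=\mathcal H=\mathbb R$, let $A$ and $B^{-1}$ be the zero operator, and take $\Sigma=Y=1$ and $L=2/\sqrt3$. Then $\mathbf Z=\{(0,0)\}$. From $(u_0,x_0)=(1,\sqrt3)$, Algorithm 3.1 gives $\tilde u_0=3$, so that $x_0=\frac12L\tilde u_0$, and then $(u_1,x_1)=(-1,-\sqrt3)$. By linearity, $(u_k,x_k)=(-1)^k(1,\sqrt3)$ for all $k$. Thus equality cannot be allowed in (1.2).

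## 4. Conclusion

For solvable problems of the form (1.1), weak convergence of SDR under condition (1.2) follows from the classical proximal point argument once positive definiteness is replaced by inequality (3.6). The proof covers maximal monotone operators, arbitrary real Hilbert spaces and all the preconditioners allowed in [18], and it relies only on the textbook facts (F1) and (F2). Both the constant $4/3$ and the orbit showing its sharpness can be read from identity (3.7).
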